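# Streaming Generation of Random Bits with Asymptotically Optimal Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much memory is needed to turn a coin of unknown bias into a stream of exactly unbiased bits at a rate within $\varepsilon$ of the entropy. Memory is measured by the number of states of a deterministic finite automaton. The random-stream algorithm of Zhou and Bruck stores at least about $\varepsilon^{-2.4}$ symbols, and the streaming form of Elias's algorithm can be made to work with about $\varepsilon^{-2}$ states.

We give an algorithm with $\varepsilon^{-3/2-o(1)}$ states that loses at most $\varepsilon$ bits per toss for every bias, and we prove that $\Omega(\varepsilon^{-3/2})$ states are necessary. The optimal memory is therefore $(3/2+o(1))\log_2(1/\varepsilon)$ bits. We also consider algorithms that are exact for every bias but efficient at only one nominal bias. For almost every nominal bias, the optimal number of states is then $\varepsilon^{-1+o(1)}$.

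**Index Terms.** Random number generation, biased coins, streams, finite automata, space complexity.

## I. Introduction

Von Neumann [1] showed how to obtain fair bits from a coin whose bias $p$ is unknown: read the tosses in pairs and keep the first toss of each unequal pair. His scheme has three states and yields $p(1-p)$ bits per toss, well below the entropy $H(p)$. Elias [2] and Peres [3] reached the entropy by processing long blocks. The behavior of such methods as the input length grows has been studied closely; see [4], [5]. Here we ask what can be achieved with a fixed amount of memory.

We call an algorithm an *extractor* if it meets the following conditions.

- **It is a finite-state stream algorithm.** It is a deterministic finite automaton that reads one toss in $\{0,1\}$ per step and writes a possibly empty binary word. Its total output on input $x$ is denoted by $f(x)$.
- **It is exact.** For every probability $p\in(0,1)$ of the toss $1$, the output is almost surely infinite, and for every $k$ its first $k$ bits are independent and unbiased.

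The *rate* of an extractor is $\rho(p)=\lim_k E|f(X_1\cdots X_k)|/k$, and its *loss* is $H(p)-\rho(p)$. Let $S(\varepsilon)$ be the least number of states of an extractor whose loss is at most $\varepsilon$ for all $p$. As usual, the fixed transition table is not counted as memory.

Zhou and Bruck [6] built extractors whose loss tends to zero as the memory grows. They store a binary tree of depth $d$, and their loss at $p=1/2$ is $(3/4)^{d+1}$. Loss $\varepsilon$ thus requires a tree with $\Omega(\varepsilon^{-2.4})$ nodes.

The best earlier bound that we know follows from the work of Blume-Kohout, Croke and Gottesman [7]. They run Elias's algorithm as a stream with three counters and lose $O(\log N)$ bits in $N$ tosses. Restarting every $N$ tosses and discarding negligible states gives $S(\varepsilon)\le\varepsilon^{-2}\,\mathrm{polylog}(1/\varepsilon)$. The exponent $2$ arises because both the time and the number of ones are stored. Draper and Saad [8] recently proved space lower bounds for the converse task of sampling from fair bits. We are not aware of an earlier lower bound on $S(\varepsilon)$.

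Our main result is that, for an absolute constant $c>0$,
$$c\,\varepsilon^{-3/2}\le S(\varepsilon)\le\varepsilon^{-3/2-o(1)}\qquad(\varepsilon\to0).$$

The idea of the algorithm is to replace the clock of length $N$ by a loop, typically of length about $\sqrt N$. A restart after each loop would waste too much entropy. We instead arrange for the distribution of the state to reproduce itself exactly, up to a small remainder that is passed to other loops. For the lower bound, we show that the state of any efficient extractor contains an approximate clock and an approximate counter.

Several ingredients come from earlier work. The bins and merges below are those of [7]. Closing a family of distributions under a Markov kernel is an intertwining in the sense of Rogers and Pitman [9]. Our starting step is a finite-state coin simulation of the kind studied by Mossel and Peres [10]. The potential in the lower bounds adapts the state information content of [8], where cycles of an automaton are also related to Diophantine approximation. The counting argument is a discrete form of the Aleksandrov–Krylov estimate [11].

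Section II presents the algorithm and its analysis. Section III proves the lower bound. Section IV treats efficiency at a single nominal bias, and Section V concludes.

## II. The Loop-Stream Algorithm

### A. Description

Fix $0<\delta<1/20$. Let $N$ be a sufficiently large power of two and put $n=\lceil400\ln N\rceil$. We write $\log$ for $\log_2$. Implied constants in this section depend at most on $\delta$, and $\tilde O$ also hides powers of $n$.

The *reference biases* are
$$\mathcal R=\{k^2/N:\ k\in\mathbb Z,\ 1\le k\le\sqrt{N/2}\}.$$
One *pass* of the algorithm consists of one *round* for each $r\in\mathcal R$, followed by the same rounds with the input symbols $0$ and $1$ exchanged. Passes are repeated forever, and each round starts afresh. For the current $r$, write
$$\sigma=\sqrt{r(1-r)},\qquad\gamma=\frac1{\sigma\sqrt N},$$
and let $r(x)$ be the probability of the word $x$ under bias $r$.

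A *table* $\mathcal B_i$ is a finite collection of *bins*, and the machine is in one bin of its current table. A bin has an integer position $z$ and an integer level $\ell$. Its *weight* is $2^\ell r^z(1-r)^{i-z}$. Several bins may share a position and level. To *merge* two such bins is to replace them by one bin of the next level; the machine writes $0$ if it was in the first and $1$ if it was in the second.

Given parameters $\kappa$ and $\tau$, the table $\mathcal B_{i+1}$ is obtained from $\mathcal B_i$ as follows.

1. Replace each bin $(z,\ell)$ by the two bins $(z+x,\ell)$, $x\in\{0,1\}$. The next toss tells the machine which one to enter.
2. While some position has at least $2\kappa+2$ bins of one level, merge two of them.
3. Drop all bins of weight below $\tau$. If the machine is in one of them, the round ends.

All choices are fixed in advance, so the tables do not depend on the input.

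**Example 1.** Start from a single bin with $\kappa=\tau=0$. After two tosses the bins of $01$ and $10$ merge, as in von Neumann's scheme. Continuing gives the streaming Elias algorithm of [7].

There are two kinds of rounds. A *block round* uses $\kappa=0$ and $\tau=N^{-20}$. It starts from the single bin $(0,0)$ and restarts there after every $N$ tosses, until the machine's bin is dropped.

A *loop round* has integer *modes* $a$ with $|a|\le n/2$. Mode $a$ has a period $D_a$, a shift $h_a$, a starting table $\mathcal B_0^a$, and a set of *links*. A link is a pair $(b,j)$ of a mode and an integer, and its weight is $2^jr^{h_a}(1-r)^{D_a-h_a}$. The round proceeds as follows.

- **Start.** Either end the round, or enter a bin of $\mathcal B_0^0$ and write some fair bits.
- **Period.** In mode $a$, read $D_a$ tosses using the tables generated from $\mathcal B_0^a$.
- **Link.** Make further merges so that, for each link $(b,j)$ and each bin $(z,\ell)$ of $\mathcal B_0^b$, there is a separate *target* bin $(z+h_a,\ell+j)$. If the machine is in a target, it moves to the corresponding bin of $\mathcal B_0^b$ and begins a period in mode $b$. Otherwise the round ends.

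Subsection II-B specifies these data and which kind of round is used for each $r$. The algorithm makes one table look-up per toss and has the following properties.

**Theorem 1.** *The loop-stream algorithm is exact for every $p\in(0,1)$.*

**Theorem 2.** *Its loss is $O((\log N)^4/N)$, uniformly in $p\in(0,1)$.*

**Theorem 3.** *It has $\tilde O(N^{3/2+3\delta})$ states.*

Take $N$ of order $\varepsilon^{-1}\log^5(1/\varepsilon)$. Since $\delta$ is arbitrary, we obtain $S(\varepsilon)\le\varepsilon^{-3/2-o(1)}$. Table I compares the memory bounds.

**Table I.** Bits of memory for loss at most $\varepsilon$ at every bias

| Method | Memory |
|---|---|
| Status tree of [6] | $\Omega(\varepsilon^{-2.4})$ |
| Streaming Elias [7], restarted and pruned | $(2+o(1))\log(1/\varepsilon)$ |
| Loop-stream algorithm | $(3/2+o(1))\log(1/\varepsilon)$ |
| Lower bound (Theorem 12) | $(3/2)\log(1/\varepsilon)-O(1)$ |

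### B. Construction of the Loop Rounds

**Periods.** Let $\Lambda_r\subset\mathbb R^3$ be the lattice of points
$$\Big(\frac D{\sqrt N},\ \ \frac{h-Dr}{\sigma},\ \ -\sqrt N\log\big(2^jr^h(1-r)^{D-h}\big)\Big),\qquad(D,h,j)\in\mathbb Z^3.$$
Its determinant is $1/\sigma$. Let $\mu=\mu(r)$ be its covering radius, and put $L=N^\delta(\mu+1/\sigma)$. If $L>N^{1/2-\delta}$, we use a block round.

Otherwise we use a loop round, and we choose $(D_a,h_a,j_a)$ so that its lattice point is within $\mu$ of $L\cdot(1,2a,n^3)$. Writing $t=D_a/N$, we have
$$\tfrac12N^\delta\gamma\le t\le2N^{-\delta},\qquad\gamma(h_a-D_ar)=t\big(2a+\tilde O(N^{-\delta})\big),\tag{1}$$
$$w_a:=2^{j_a}r^{h_a}(1-r)^{D_a-h_a}=2^{-(1+o(1))tn^3}.\tag{2}$$
In particular, $D_a\sigma^2=t/\gamma^2\ge N^\delta$. Also $|h_a-D_ar|=o(D_a\sigma^2)$, so $0<h_a<D_a$.

Use the scaled position $y=\gamma z$. If nothing is dropped, one period followed by the shift acts on the total weight at each position by the operator
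$$\mathcal T_aF(y)=E\,F(y+\Delta),\qquad\Delta=\gamma\big(h_a-\mathrm{Bin}(D_a,r)\big).$$
The first two cumulants of $\Delta$ are $t(2a+\tilde O(N^{-\delta}))$ and $t$. For fixed $k\ge3$, the $k$th cumulant is $O(t\gamma^{k-2})=O(N^{-\delta}t^{\lceil k/2\rceil})$. Expanding moments in cumulants gives, for fixed $k$,
$$E\Delta^k=t^{\lceil k/2\rceil}\big(c_k+\tilde O(N^{-\delta})\big),\qquad c_k=\begin{cases}(k-1)!!,&k\text{ even},\\2a\cdot k!!,&k\text{ odd}.\end{cases}\tag{3}$$

**Profiles.** We seek functions that $\mathcal T_a$ maps, almost exactly, to nonnegative combinations of one another. Let
$$u_\pm(y)=\tfrac2{\sqrt3}\sin\big(\tfrac\pi3\pm\sqrt3\,y\big),\qquad W=\big(-\tfrac{\pi}{3\sqrt3},\tfrac{\pi}{3\sqrt3}\big).$$
Define $g_a=u_+^{n+a}u_-^{n-a}$ on $W$ and $g_a=0$ elsewhere. Then $0\le g_a\le(4/3)^n$ and $g_a(0)=1$. Since $u_\pm>0.66$ on $[-1/4,1/4]$, we have $g_a\ge e^{-n}$ there.

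The identities $u_+'=2u_--u_+$ and $u_-'=u_--2u_+$ give
$$g_a'=2(n+a)g_{a-1}-2a\,g_a-2(n-a)g_{a+1}=:\sum_bA_{ab}g_b.\tag{4}$$
This holds on all of $\mathbb R$ for $|a|\le n-2$. For an integer constant $K\ge2$, to be chosen below, put
$$P_{ab}=\sum_{k=0}^{2K}\frac{E\Delta^k}{k!}(A^k)_{ab},$$
where $\Delta$ belongs to mode $a$. Taylor's theorem and (3) give, uniformly on $\mathbb R$,
$$\mathcal T_ag_a=\sum_bP_{ab}g_b+\tilde O\big(t^{K+1/2}(4/3)^n\big).\tag{5}$$

**Lemma 4.** *For each mode $a$, all $P_{ab}$ are nonnegative, and they vanish for $|a-b|>2K$. Moreover,*
$$P_{aa}=1+O(tn^2),\qquad P_{a,a\pm2}=(2+o(1))\,t(n\mp a)^2,$$
*and the other entries of row $a$ sum to $O(tn)$. These implied constants are absolute once $N$ is large in terms of $K$ and $\delta$.*

*Proof.* Let $k=|a-b|$. The matrix $A$ is tridiagonal with entries $O(n)$, so powers below the $k$th do not contribute. Suppose $1\le k\le2K$. The entry $(A^k)_{ab}$ is positive for even $k$ and has the sign of $a-b$ for odd $k$.

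For even $k$, (3) gives
$$P_{ab}=\frac{(A^k)_{ab}}{k!}\,(k-1)!!\,t^{k/2}(1+o(1))>0.$$
For odd $k$, the powers $k$ and $k+1$ both matter. A path of $k+1$ steps from $a$ to $b$ pauses exactly once, so
$$(A^{k+1})_{ab}=-(k+1)(a+b)(A^k)_{ab}.$$
Hence
$$P_{ab}=\frac{(A^k)_{ab}}{k!}\,k!!\,t^{(k+1)/2}\big(2a-(a+b)+o(1)\big)>0.$$
These formulas give the off-diagonal estimates. The diagonal estimate follows from the terms of order $0,1,2$, since the others are $\tilde O(t^2)$. ∎

Exactness does not tolerate the error in (5), so we absorb it by adding a small common function to all the $g_a$. For a large absolute constant $B$, define
$$\psi(y)=e^{-Bny^2},\qquad\Psi=\max(\psi-e^{-Bn},0),\qquad F_a=g_a+e^{-3n}\Psi,\qquad\zeta=e^{-(B+4)n}.$$
Choose $K=K(\delta)$ so that the error in (5) is at most $\zeta$. Let $P'_{aa}=P_{aa}-e^{-n}$, and let $P'_{ab}=P_{ab}$ for $b\ne a$.

**Lemma 5.** *The function $\mathcal T_aF_a-\sum_bP'_{ab}F_b$ is at least $\zeta$ on $(-1,1)$ and at most $e^{-n/2}$ everywhere.*

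*Proof.* Up to an error of at most $\zeta$, this function equals
$$e^{-n}g_a+e^{-3n}\Big(\mathcal T_a\Psi-\Psi\sum_bP'_{ab}\Big).\tag{6}$$
The upper bound follows from $g_a\le(4/3)^n$. For $|y|\le1/4$, expression (6) is at least $e^{-2n}-2e^{-3n}\ge2\zeta$.

Let $1/4\le|y|<1$. Apply $e^U\ge1+U+U^2/2+U^3/6$ to $U=-Bn\Delta(2y+\Delta)$. By (3),
$$\mathcal T_a\psi(y)\ge\psi(y)\big(1+(2B^2y^2-2B|y|-o(1))tn^2\big).$$
Lemma 4 gives $\sum_bP'_{ab}\le1+C_1tn^2$ with $C_1$ absolute. Choose $B$ so that $2B^2y^2-2B|y|\ge C_1+2$ throughout this range. Since $\mathcal T_a\Psi\ge\mathcal T_a\psi-e^{-Bn}$, expression (6) is at least $e^{-3n}tn^2\psi(y)\ge2\zeta$. ∎

**Tables and links.** Write $F_a(\gamma z)$ as a sum of distinct numbers of the form $2^\ell(r/(1-r))^z$, using a binary expansion. The terms that are at least $\zeta/4$ are the bins of $\mathcal B_0^a$ at position $z$. Call their sum $\tilde F_a(\gamma z)$. Then $0\le F_a-\tilde F_a\le\zeta/2$ on $\gamma\mathbb Z$.

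Likewise, for each mode $b$, write $P'_{ab}$ as a sum of distinct numbers $2^jr^{h_a}(1-r)^{D_a-h_a}$. The terms that are at least $\zeta/4$ are the links $(b,j)$ of mode $a$. There are $O(n)$ of them.

By (2) and Lemma 4, $w_a\le P'_{aa}<2w_a$. Thus $(a,j_a)$ is a link, which we call the *loop*. The other links have total weight $O(tn^3)$. We set $\tau=\zeta^3$, and we let $\kappa-1$ be twice the largest number of links of any mode.

We will need the pointwise bound
$$\tilde F_b=O(\tilde F_a)\qquad\text{for modes with }|a-b|\le2K.\tag{7}$$
Outside $W$ the two functions are equal. On $W$ we have $F_a\ge e^{-(B+3)n}\ge\zeta$, so $\tilde F_a\ge F_a/2$. For a small enough constant $c_0$, the condition $\min(u_+,u_-)<c_0$ implies
$$g_b\le c_0^{n/2}(4/3)^n\le e^{-(B+3)n}.$$
At the other points of $W$, the ratio $g_b/g_a=(u_+/u_-)^{b-a}$ is bounded. This proves (7).

**Lemma 6.** *In either kind of round, every table has $\tilde O(\sigma\sqrt N)$ bins. Let $M_i(z,w)$ be the total weight of the bins of $\mathcal B_i$ at position $z$ that have weight at most $w$. Let $U_i(z,w)$ be the same quantity when merging and dropping are omitted. Then*
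$$M_i(z,w)\ge\min\big(U_i(z,w),\kappa w\big)-i(4\kappa+2)\tau.$$

*Proof.* Merging preserves the total weight at a position. The initial table has total weight $N^{O(1)}$ and positions $|z|\le\sigma\sqrt N$. By Bernstein's inequality, after $i\le N$ steps only $\tilde O(\sigma\sqrt N)$ positions can have weight at least $\tau$. Each has $O(n)$ possible levels and at most $2\kappa+1$ bins per level.

We prove the inequality by induction on $i$. Before merging, the new value is
$$rM_i\big(z-1,\tfrac wr\big)+(1-r)M_i\big(z,\tfrac w{1-r}\big)\ge\min\big(U_{i+1}(z,w),\kappa w\big)-i(4\kappa+2)\tau.$$
A merge lowers this value only if it uses bins with weight in $(w/2,w]$. At least $2\kappa$ such bins then remain, so the value is still at least $\kappa w$. Dropping removes weight at most $2(2\kappa+1)\tau$ at each position. ∎

**Lemma 7.** *All targets of a mode can be formed from disjoint sets of bins of its last table.*

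*Proof.* Fix a position $z+h_a$ that has targets, so that $|\gamma z|<1$. Let $\Sigma$ be their total weight. Each target weight $w$ is at least $\zeta^2/16$.

Without merging, every bin at the end of the period would have weight at most $N^{O(1)}e^{-D_ar}<\zeta^2/16$. By Lemma 5,
$$U_{D_a}(z+h_a,w)=\mathcal T_a\tilde F_a(\gamma z)\ge\Sigma+\zeta/2.$$
The error term in Lemma 6 is below $\zeta^2/16$, and therefore
$$M_{D_a}(z+h_a,w)\ge\min\big(\Sigma,(\kappa-1)w\big).$$
The targets of one link have distinct levels. So the right side is at least the total weight of the targets of weight at most $w$.

Now take a lightest target, of weight $w$. Merge bins lighter than $w$ until a bin of weight $w$ is available. This must happen, because finitely many bins of distinct levels, all lighter than $w$, weigh less than $w$ in total. Assign that bin to the target and remove both. For every remaining target weight, the two totals being compared fall by the same amount, so we can repeat. ∎

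**The start.** This step uses auxiliary fair bits, which it obtains from fresh tosses by von Neumann's scheme. Define $\chi$ and $\lambda$ by
$$\chi=e^{\lambda\gamma}=\frac{p(1-r)}{(1-p)r}.$$

**Lemma 8.** *There are an integer $\ell_0$ and a procedure with $\tilde O(\sigma N)$ states with the following properties.*

1. *For every $p\in(0,1)$, it selects each bin $(z,\ell)$ of $\mathcal B_0^0$ with probability $c(p)\,2^\ell(p/(1-p))^z$, where $c(p)>0$, and then writes $\ell_0+\ell\ge1$ fair bits. Otherwise it ends the round.*
2. *For $1/N\le p\le1-1/N$, it uses $O(N^3)$ tosses on average.*
3. *For $|\lambda|\le5$, it selects a bin with probability at least $N^{-2}$.*

*Proof.* Put $d=\lceil1/\gamma\rceil$. Use $\lceil\log|\mathcal B_0^0|\rceil$ fair bits to propose a bin, ending the round on an unused value. Keep the bin with probability
$$2^{k_0+\ell}\,r^{d+z}(1-r)^{d-z},$$
where the integer $k_0$ puts the largest of these numbers in $(1/2,1]$. Each of them has $\tilde O(\sqrt N)$ binary digits, so comparison with fair bits implements this test.

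Next run a walk on the integers. Compare a toss with an auxiliary bit of bias $r$. Move down on $(1,0)$, move up on $(0,1)$, and otherwise try again. The odds of down against up are $\chi$.

Accept the bin if a walk from $z$ reaches $-d$ before $d+1$, and a second walk from $z+1$ reaches $d+1$ before $z$. By the gambler's ruin formula, this has probability
$$\frac{\sum_{k=z}^d\chi^k}{\sum_{k=-d}^d\chi^k}\cdot\frac{\chi^z}{\sum_{k=z}^d\chi^k}=\frac{\chi^z}{\sum_{k=-d}^d\chi^k}.$$
The product of the three probabilities has the form claimed. All levels are $\tilde O(\sqrt N)$ in absolute value, so we may take $\ell_0=\tilde O(\sqrt N)$. Each stage needs $\tilde O(\sqrt N)$ states per bin.

The walks make $O(d^2)=O(N)$ moves on average, whatever their bias. In the range of property 2, a move takes at most $N$ attempts on average, and a fair bit takes $O(N)$ tosses. This gives property 2.

For $|\lambda|\le5$, the heaviest bin alone is selected with probability $\Omega(1/(d\,|\mathcal B_0^0|))$, which exceeds $N^{-2}$. ∎

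### C. Proof of Theorem 1

*Proof.* Consider a loop round, and call the list of links taken so far its *history*. Let $U$, $V$ and $J$ be the sums of the periods, shifts and exponents $j$ along the history.

We claim that, in a bin $(z,\ell)$ of the current table $\mathcal B_i$, the round has written $\ell_0+J+\ell$ bits. We also claim that, for each word $Y$ of this length, the joint probability of the history, the bin and the output $Y$ is
$$c(p)\,2^{-\ell_0}\,p^{V+z}(1-p)^{U+i-V-z}.\tag{8}$$

Lemma 8 gives the claims at the start, and reading a toss preserves them. A merge appends $0$ to all words of one bin and $1$ to all words of another bin with the same length and probability, so it preserves them too. A link leaves both $V+z$ and $J+\ell$ unchanged.

Expression (8) does not depend on $Y$. Thus the output of a round is uniform given its history and the bin in which it ends, and hence given its length. The same argument applies to a block round, with the final bins of the completed blocks as its history.

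A long enough run of ones ends a block round, because $r^N<\tau$. It also ends the periods of a loop round, because $h_a<D_a$. Every round therefore has finite expected length. The rounds are independent, and a pass writes a bit with positive probability. Conditioning on the output lengths of all rounds proves the theorem. ∎

### D. Proof of Theorem 2

By (8), given the history, the scaled position at the start of a period in mode $a$ has distribution
$$\tilde F_a(y)e^{\lambda y}/m_a,\qquad m_a=\sum_{y\in\gamma\mathbb Z}\tilde F_a(y)e^{\lambda y}.\tag{9}$$
A link to mode $b$ of weight $w$ is then taken with probability
$$w\,\omega_a\frac{m_b}{m_a},\qquad\omega_a=\Big(\frac pr\Big)^{h_a}\Big(\frac{1-p}{1-r}\Big)^{D_a-h_a}.\tag{10}$$
Applying (10) to the loop shows that $\omega_a\le1/w_a\le2$. By (7), the links other than the loop have total probability $O(tn^3)$, for every $p$.

**Lemma 9.** *Let $1/N\le p\le1-1/N$. If a round reads $I$ tosses and writes $I'$ bits, then*
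$$EI'\ge\big(H(p)-O(n^4/N)\big)EI-O(N^3).$$

*Proof.* In a loop round, follow the weight of the machine's bin. A toss $x$ multiplies it by $r(x)$, an output bit doubles it, and a link of weight $w$ divides it by $w$. At the start of every period, its logarithm is $O(n)$ in absolute value. So, if the completed periods read the word $x$, they write at least
$$\log\frac1{r(x)}-\sum_{\text{links taken}}\log\frac1w-O(n)$$
bits.

The loop has $\log(1/w)=O(tn^3)$, and every other link has $\log(1/w)=O(n)$. The expected contribution of a period to the sum is therefore $O(tn^4)=O(D_an^4/N)$.

Including the last, unfinished period changes $\log(1/r(x))$ by at most $N\log N$. By Wald's identity, the expectation of $\log(1/r(x))$ is then the expected number of tosses after the start times the cross-entropy of $p$ relative to $r$. That cross-entropy is at least $H(p)$. The start costs $O(N^3)$ tosses by Lemma 8.

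In a block round, a completed block $x$ writes at least $\log(1/r(x))-20\log N$ bits, and the same argument applies. ∎

**Lemma 10.** *If $r\le p\le\min(1/2,\ r+5\sigma/\sqrt N)$, the round for $r$ has expected length at least $N^5$.*

*Proof.* In a block under bias $r$, the probability of a bin equals its weight, so a drop has probability $O(N^{-18})$. The likelihood ratio of $p$ to $r$ on $N$ tosses has second moment
$$\big(1+(p-r)^2/\sigma^2\big)^N\le e^{25}.$$
By the Cauchy–Schwarz inequality, a drop has probability $O(N^{-9})$ under $p$. This settles block rounds.

In a loop round we have $0\le\lambda\le5$. By Lemma 8, it suffices to show that a successful start is followed by $N^8$ periods with probability at least $1/2$. Call a mode *inner* if $|a|\le n/2-2K$.

*The round rarely ends in an inner mode.* Imagine that all $D_a$ tosses are read, even after a drop. The scaled position after the shift equals $y$ with probability $\omega_ae^{\lambda y}\mathcal T_a\tilde F_a(y)/m_a$. The probability of taking a link at $y$ is the same expression with $\sum_{\text{links}}w\tilde F_b(y)$ in place of $\mathcal T_a\tilde F_a(y)$.

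By Lemma 5 and the rounding bounds, these two functions differ by at most $2e^{-n/2}$. Since $m_a\ge1/2$, the positions with $|y|\le2$ contribute $O(\sqrt Ne^{-n/2})$ to the probability of ending.

The displacement during a period has mean $O(tn)$, variance $O(t)$ and steps of size $O(\gamma)$. By Bernstein's inequality, $|y|>2$ has probability $\exp(-\Omega(N^\delta))$. So a period in an inner mode ends the round with probability at most $N^{-10}$.

*The mode rarely leaves the inner range.* The maximum point $y_a$ of $g_a$ lies in a fixed compact subset of $W$. We have
$$(\ln g_a)''\le-6n\ \text{ on }W,\qquad g_a(y_a)\ge1,\qquad|\tilde F_a-g_a|\le e^{-3n},\qquad\gamma=o(1/n).$$
Thus distribution (9) concentrates at $y_a$, uniformly in $a$. Together with (7), this gives
$$\frac{m_b}{m_a}=\Big(\frac{u_+(y_a)}{u_-(y_a)}\Big)^{b-a}+o(1)\qquad(|b-a|\le2K).$$

Put $\alpha=(n+a)u_-(y_a)/u_+(y_a)$ and $\beta=(n-a)u_+(y_a)/u_-(y_a)$. Then $\alpha\beta=n^2-a^2$, and (4) at $y_a$ gives $\alpha-\beta=a$. For an inner mode $a\ge n/4$, it follows that $\beta\le n$, $\alpha\ge5\beta/4$ and $\alpha^2\ge3n^2/4$.

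By Lemma 4 and (10), the mode moves to $a-2$ with probability $(2+o(1))t\omega_a\alpha^2$, and to $a+2$ with probability $(2+o(1))t\omega_a\beta^2$. Other changes have probability $O(t\omega_an)$.

Let $\Phi(a)=(5/4)^{|a|/2}$, with $\Phi=0$ once the round has ended. Its expected relative change in such a mode is at most
$$2t\omega_a\big(-\alpha^2/5+\beta^2/4+o(n^2)\big)<0.$$
The same holds for inner $a\le-n/4$, with $\alpha$ and $\beta$ exchanged. From a mode with $|a|<n/4$, the next value of $\Phi$ is $O((5/4)^{n/8})$.

Stop at the first mode that is not inner. After $N^8$ periods, $E\Phi=O(N^8(5/4)^{n/8})$, whereas a mode that is not inner has $\Phi=\Omega((5/4)^{n/4})$. The probability of having stopped is therefore $O(N^8(5/4)^{-n/8})=O(N^{-3})$. ∎

*Proof of Theorem 2.* By symmetry, assume $p\le1/2$. If $p<1/N$, then $H(p)=O(n/N)$ and there is nothing to prove. Otherwise the reference bias
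$$r_p=\lfloor\sqrt{pN}\rfloor^2/N$$
satisfies the hypothesis of Lemma 10, so a pass has expected length at least $N^5$.

Passes are independent and identically distributed. Hence $\rho(p)$ is the expected output of a pass divided by its expected length. Summing Lemma 9 over the $O(\sqrt N)$ rounds gives
$$\rho(p)\ge H(p)-O(n^4/N)-O(N^{7/2}/N^5).\qquad∎$$

By the renewal theorem, producing $k$ bits takes $(1+o(1))k/\rho(p)$ tosses on average. This is the measure of efficiency used in [6].

### E. Proof of Theorem 3

We must show that few reference biases need long periods. We use two known results.

- **Transference [12].** If a lattice in $\mathbb R^3$ has covering radius $\mu$, its dual has a nonzero vector of length at most $3/(2\mu)$.
- **Rational points near a curve.** Suppose that $0<c_1\le|\varphi''|\le c_2$ on a compact interval $I$ and that $\varphi''$ is Lipschitz. Then there are $O(Q^{1+\delta})$ integer pairs $(k,q)$ with $1\le q\le Q$, $k/q\in I$, and $q\varphi(k/q)$ at distance less than $1/(2Q)$ from an integer. The constant depends only on $I,c_1,c_2,\delta$ and the Lipschitz constant. This is a case of Huang's theorem [13, Theorem 3], which builds on Huxley [14].

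**Lemma 11.** *There is an absolute constant $C_0$ such that, for $i\ge1$ and $M\ge C_02^i$, at most $\tilde O(N^{1/2+\delta}/M)$ points $r\in\mathcal R\cap(2^{-i-1},2^{-i}]$ have $\mu(r)\ge M$.*

*Proof.* In this range $\sigma^2=\Theta(2^{-i})$ and $|H'(r)-i|\le1$. The third coordinate of a point of $\Lambda_r$ equals $\sqrt N\,(DH(r)+(h-Dr)H'(r)-j)$. So the dual lattice consists of the points
$$\Big(\sqrt N\big(c+kr-qH(r)\big),\ \ \sigma\big(k-qH'(r)\big),\ \ q/\sqrt N\Big),\qquad(c,k,q)\in\mathbb Z^3,$$
the inner product being $cD+kh-qj$.

If $\mu(r)\ge M$, some nonzero dual point has all coordinates at most $\eta=2/M$ in absolute value. Since $\eta<\sigma$, the case $q=0$ would force $k=c=0$. We may thus assume
$$1\le q\le\eta\sqrt N,\qquad|k/q-H'(r)|\le\eta/(\sigma q)\le1.\tag{11}$$

Let $G(s)=\log(1+2^{-s})$. Its tangent at $s=H'(r)$ is the line $H(r)-rs$, and $G''=\Theta(2^{-i})$ on $[i-2,i+2]$. Therefore
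$$|qG(k/q)-c|\le\eta/\sqrt N+O(\eta^2/q)=O(\eta^2/q).$$
The functions $\varphi_i(s)=2^iG(s+i)$ satisfy the hypotheses of the counting result on $[-2,2]$, uniformly in $i$. For large $C_0$, the number $q\varphi_i((k-iq)/q)$ is within $1/(4q)$ of the integer $2^ic$. Hence only $O(Q^{1+\delta})$ pairs $(k,q)$ occur with $Q/2<q\le Q$.

Since $|H''(r)|=\Theta(\sigma^{-2})$, each pair confines $r$, by (11), to an interval of length $O(\eta\sigma/Q)$. The spacing of $\mathcal R$ here is $\Theta(\sigma/\sqrt N)$. So this interval contains
$$O(1+\eta\sqrt N/Q)=O(\eta\sqrt N/Q)$$
reference biases. Summing over the powers of two $Q\le2\eta\sqrt N$ proves the lemma. ∎

*Proof of Theorem 3.* Outside the start, the state records only the round, the mode, the step and the bin. By Lemmas 6 and 8, a loop round has $\tilde O(\sigma NL)$ states and a block round has $\tilde O(\sigma N^{3/2})$ states. By the rule for choosing between them, both counts are
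$$\tilde O\big(N^{1+2\delta}\,\sigma\min(\mu+1/\sigma,\sqrt N)\big).$$

We sum $\sigma\min(\mu+1/\sigma,\sqrt N)$ over the $i$th range of Lemma 11. That range has at most $2^{-i/2}\sqrt N$ points, so those with $\mu<C_02^i$ contribute $O(\sqrt N)$. Grouping the others dyadically by $\min(\mu,\sqrt N)$ gives $\tilde O(N^{1/2+\delta})$. There are $O(n)$ ranges, and the theorem follows. ∎

## III. Lower Bound on Memory

We now show that the exponent $3/2$ cannot be reduced. The proof uses efficiency at a single bias, at distance $\Theta(\sqrt\varepsilon)$ from $1/2$.

**Theorem 12.** *There is an absolute constant $c>0$ such that $S(\varepsilon)\ge c\,\varepsilon^{-3/2}$ for all sufficiently small $\varepsilon$.*

### A. Preliminary

Take any extractor with $S$ states, all reachable. For $r\in(0,1)$, define
$$\phi_r(s)=\inf\Big\{\ln\frac1{r(x)}-|f(x)|\ln2:\ \text{the input }x\text{ leads to state }s\Big\}.$$
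Exactness gives $r(x)\le2^{-|f(x)|}$, so $\phi_r$ is finite and nonnegative. The *slack* of a transition from $s$ to $s'$ that reads the toss $x$ and writes $\ell$ bits is
$$\Gamma_r=\phi_r(s)+\ln\frac1{r(x)}-\ell\ln2-\phi_r(s').\tag{12}$$

For a true bias $p$, the *stationary run* starts from the Cesàro limit of the state distributions. This distribution is stationary, and the mean output per step under it is $\rho(p)$.

**Lemma 13.** *Every slack is nonnegative, and $\Gamma_{1/2}$ is an integer multiple of $\ln2$. If the loss at $p$ is at most $\varepsilon$, then in the stationary run*
$$E\Gamma_r\le\varepsilon+\mathrm{KL}(p\|r)\qquad\text{for every }r,$$
*where the divergence is in nats.*

*Proof.* Appending $x$ to an input that leads to $s$ gives an input that leads to $s'$, so $\Gamma_r\ge0$. For $r=1/2$, all terms of (12) are integer multiples of $\ln2$. In expectation the two potentials cancel, leaving $(H(p)-\rho(p))\ln2+\mathrm{KL}(p\|r)$. ∎

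The next lemma says that a process with both a clock and a random-walk counter needs many states.

**Lemma 14.** *Let $(s_i)$ be an adapted process on $\{1,\dots,S\}$, and let $Z$ be a real function on this set. Suppose that*
$$Z(s_{i+1})=Z(s_i)+\xi_i+e_i,$$
*where $\xi_i$ is a fair sign, revealed at time $i+1$ and independent of the past. Let $R$ count the* records *before time $T$, that is, the times $i<T$ at which $s_i$ exceeds all earlier states. Then*
$$(ER)^2\le8S\Big(\sqrt T+2\sum_{i<T}E|e_i|\Big).$$

*Proof.* Fix $M>0$. Condition on $s_0$ and shift $Z$ so that $Z(s_0)=0$. Write $y_k=Z(k)$. For $k=S+1,S,\dots,1$ we construct functions
$$u_k(y)=\max_{|\alpha|\le M}\big(\alpha y-v_k(\alpha)\big),$$
starting from $v_{S+1}=0$. Each $u_k$ is convex and $M$-Lipschitz.

If $u_{k+1}(y_k+1)+u_{k+1}(y_k-1)-2u_{k+1}(y_k)\ge2$, put $v_k=v_{k+1}$. Otherwise put
$$v_k(\alpha)=\max\big(v_{k+1}(\alpha),\ \alpha y_k-u_{k+1}(y_k)+1\big).$$
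In both cases $u_k\le u_{k+1}$ and
$$\tfrac12\big(u_{k+1}(y_k+1)+u_{k+1}(y_k-1)\big)\ge u_k(y_k)+1.\tag{13}$$

We have $0\le v_k-v_{k+1}\le1$. If $v_k(\alpha)>v_{k+1}(\alpha)$, then we are in the second case and
$$u_{k+1}(y_k\pm1)>u_{k+1}(y_k)-1\pm\alpha.$$
These two inequalities confine $\alpha$ to an interval of length less than $4$. Hence $\int_{-M}^Mv_1\le4S$, and so $u_1(0)=-\min v_1\ge-2S/M$.

Let $k_0=1$ and $k_i=1+\max(s_0,\dots,s_{i-1})$, and follow the quantity $u_{k_i}(Z(s_i))$. Ignoring $e_i$, its conditional expected increment is at least $1$ at a record, by (13). At other times it is at least $0$, by convexity. The error $e_i$ costs at most $M|e_i|$.

The final value is at most $M|Z(s_T)|$, whose mean is at most $M(\sqrt T+\sum E|e_i|)$. Therefore
$$ER\le\frac{2S}M+M\Big(\sqrt T+2\sum_{i<T}E|e_i|\Big).$$
Average over $s_0$ and optimize $M$. ∎

### B. Proof of Theorem 12

*Proof.* Write the tosses as $X=\pm1$. In this proof we index biases by the parameter $\nu$ for which $X$ has probability $e^{\nu X}/(2\cosh\nu)$.

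Consider the stationary run for $\theta=100\sqrt\varepsilon$, and put $\eta=101\sqrt\varepsilon$. The divergence from $\theta$ to $\nu$ is at most $(\theta-\nu)^2/2$. Lemma 13 gives
$$E\Gamma_\theta\le\varepsilon,\qquad E\Gamma_\eta\le1.5\,\varepsilon,\qquad E\Gamma_0\le0.51\,\theta^2.$$
Define $Z_\nu=(\phi_0-\phi_\nu)/\nu$ and $b(\nu)=(\ln\cosh\nu)/\nu$. By (12), one step changes $Z_\nu$ by
$$X-b(\nu)+(\Gamma_\nu-\Gamma_0)/\nu.$$

*The counter.* Couple each toss with a fair sign $\xi$ so that $E|X-\xi|=\tanh\theta$. Then $Z_\theta$ has increments $\xi+e$ with $E|e|\le3\theta$.

*The clock.* For small $\varepsilon$, we have $\beta:=b(\eta)-b(\theta)\ge\sqrt\varepsilon/3$. Put $C=(Z_\theta-Z_\eta)/\beta$. On a step with $\Gamma_0=0$, the increment of $C$ is $1+e'$, where
$$e'=\frac{\Gamma_\theta/\theta-\Gamma_\eta/\eta}{\beta},\qquad E|e'|\le0.075.$$

Let $T=\lfloor1/(4\theta^2)\rfloor$. A nonzero value of $\Gamma_0$ is at least $\ln2$, so one occurs in the first $T$ steps with probability at most $1/4$. The sum of $|e'|$ over these steps exceeds $T/4$ with probability at most $0.3$.

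Number the states in nondecreasing order of $C$. If neither of these events occurs, the running maximum of $C$ grows by at least $3T/4-1$ before time $T$. It grows only at records, and by at most $1+|e'|$ each time. Thus $R\ge T/2-1$ with probability at least $0.45$, and $ER\ge T/5$ for small $\varepsilon$.

Finally, $2\sum_{i<T}E|e_i|\le6\theta T\le3\sqrt T$. Lemma 14 gives $T^2/25\le32S\sqrt T$. Hence $S\ge T^{3/2}/800=\Omega(\varepsilon^{-3/2})$. ∎

## IV. Extension for a Nominal Bias

A device may be designed for a nominal bias $p$ and still be required to be exact if the true bias is different. Let $S_p(\varepsilon)$ be the least number of states of an extractor, exact for all biases, whose loss at $p$ is at most $\varepsilon$.

**Theorem 15.** *For Lebesgue-almost every $p\in(0,1)$, $S_p(\varepsilon)=\varepsilon^{-1+o(1)}$ as $\varepsilon\to0$.*

*Proof.* Assume $p<1/2$ and let $r=r_p$. Constants may now depend on $p$.

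By Lemma 11, within any compact subinterval of $(0,1/2]$, the biases with $\mu(r_p)\ge N^{2\delta}$ have measure $\tilde O(N^{-\delta})$. This is summable over powers of two. By the Borel–Cantelli lemma, almost every $p$ has $\mu(r_p)<N^{2\delta}$ for all large $N$. Fix a $p$ with this property for each $\delta$ in a sequence tending to zero.

*Upper bound.* Repeat only the round for $r$. It is a loop round with $\tilde O(N^{1+3\delta})$ states. It is exact by the proof of Theorem 1, and its loss at $p$ is $O(n^4/N)$ by Lemmas 9 and 10.

*Lower bound.* Choose $N$ with $1/(2\varepsilon)<N\le1/\varepsilon$, and consider the stationary run of any extractor with loss at most $\varepsilon$ at $p$. Let the odds of $r'$ be $e^{1/\sqrt N}$ times those of $r$. By Lemma 13, both $E\Gamma_r$ and $E\Gamma_{r'}$ are $O(1/N)$. By (12), on a toss $x\in\{0,1\}$ the function $Z=\sqrt N(\phi_r-\phi_{r'})$ changes by
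$$x-r+e,\qquad E|e|=O(N^{-1/2}).$$

Put $T=\lfloor N^{1/2-5\delta}\rfloor$. Call a path of at most $T$ steps *tight* if the sum of $\sqrt N\,\Gamma_r+|e|$ along it is at most $C_2N^{-5\delta}$. For a large constant $C_2$, the first $T$ steps of the run are tight with probability at least $3/4$. Let $\mathcal G$ be the set of states from which they are tight with probability at least $1/2$. Then $\mathcal G$ has stationary probability at least $1/2$.

Take two tight paths with the same endpoints. Let $(D,h,j)$ be the differences of their lengths, their numbers of ones and their output lengths. The corresponding point of $\Lambda_r$ has length $O(N^{-5\delta})$.

On the other hand, the successive minima of $\Lambda_r$ are at most $2\mu$, and their product is at least $\det\Lambda_r\ge1$. So every nonzero point has length $\Omega(N^{-4\delta})$. It follows that the two paths have the same length and the same number of ones.

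Fix $s\in\mathcal G$ and a length $i\in[T/2,T]$. With probability at least $1/4$, the first $i$ steps from $s$ are tight and contain $ir+O(\sqrt T)$ ones. Each particular number of ones has probability $O(T^{-1/2})$, so $\Omega(\sqrt T)$ different numbers occur. Summing over $i$, we find $\Omega(T^{3/2})$ distinct states whose $Z$-values lie within $O(\sqrt T)$ of $Z(s)$.

It remains to find many separated starting states. Let $U$ be the union of the intervals $[Z(s)-1,Z(s)+1]$ over $s\in\mathcal G$. Choose a convex function $u$ with $u''=\mathbf 1_U$ and $|u'|\le|U|$. Stationarity gives
$$0=E\big[u(Z(s_1))-u(Z(s_0))\big]\ge\frac{p(1-p)}4-|U|\cdot O(N^{-1/2}).$$
Thus $|U|=\Omega(\sqrt N)$. We can therefore choose $\Omega(\sqrt{N/T})$ states of $\mathcal G$ whose neighborhoods above are disjoint. This gives
$$S=\Omega(T\sqrt N)=\Omega(N^{1-5\delta}).$$
Letting $\delta\to0$ in both bounds proves the theorem. ∎

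## V. Conclusion

We showed that a finite automaton needs $(3/2+o(1))\log(1/\varepsilon)$ bits of state to generate exact random bits from an arbitrary biased coin with loss $\varepsilon$, and that this amount suffices. If efficiency is required at only one nominal bias, the constant $3/2$ becomes $1$ for almost every such bias.

The results are asymptotic, and the constants of the construction are large. It remains open whether $S(\varepsilon)=O(\varepsilon^{-3/2})$, and what the optimal exponents are for $m$-sided dice and Markov chains.
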